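# How Large Must the Stash Be? Online MAP Inference for Nonsymmetric Determinantal Point Processes with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many items an online algorithm must hold to approximate the most likely $k$-set of a Nonsymmetric Determinantal Point Process (NDPP). Online local search keeps a *stash* of spare items, whose size grows with the numerical range of the data. We determine the price of bounding it. Let $r$ be the rank of the skew-symmetric factor of the kernel, and let $D=k+r$. A deterministic algorithm can have a bounded approximation ratio if and only if its stash has room for $r$ items. With $\Theta(D)$ further items the optimal ratio is $2^{\Theta(kD)}$, and a polynomial-time algorithm attains it. A polynomial stash improves the exponent by at most a factor $O(\log D)$. For randomized algorithms that are charged only for the items they hold, the optimal ratio with a large enough polynomial stash is $2^{\Theta(k\log^2D)}$ on streams of length up to $2^D$. The results are new even for symmetric kernels.

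## 1 Introduction

Determinantal Point Processes (DPPs) originated as a model of fermions (Macchi, 1975) and are now a standard model of diverse subsets in machine learning (Kulesza & Taskar, 2012). A DPP weights each set of items by a principal minor of a kernel matrix. Symmetric kernels express only repulsion. Nonsymmetric kernels can also express that two items belong together, and the low-rank form $L=V^\top V+B^\top CB$, with $C$ skew-symmetric, makes them usable on large catalogs (Gartrell et al., 2019; 2021).

Reddy et al. (2021) introduced online maximum a posteriori (MAP) inference for these kernels. Items arrive one at a time, and the algorithm maintains a set of $k$ items with a large minor. Their local search algorithms move each evicted item to a stash, from which it may later return. The stash has size $O(\log\Delta)$, where $\Delta$ is the ratio of the optimum to the value of the first nonzero solution. No function of $k$, the dimension and the stream length bounds $\Delta$, and in the worst case the stash swallows the whole stream.

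Their stash-free algorithm, Online-Greedy, makes the best improving swap at each arrival. It can be arbitrarily bad even for $C=0$ and $k=2$. On the stream $v_1=e_1$, $v_2=e_2$, $v_{t+1}=2v_{t-1}+\frac32v_t$, it always holds the last two vectors. These span area $2^{t-2}$, whereas $|\det(v_1,v_t)|=\Omega(2.35^t)$.

Can a stash of fixed size give a guarantee on every stream, and how good can that guarantee be? Write $r=\operatorname{rank}C$ and $D=k+r$. Our contributions, summarized in Table 1, are as follows.

**The Smallest Stash:** A stash of $r$ items is necessary and sufficient for a bounded deterministic ratio. In particular, symmetric DPPs need no stash.

**The Optimal Ratio:** We give a deterministic algorithm that holds $2D$ items and has ratio $2^{O(kD)}$. Its only state is the list of these items in order of arrival. We prove a matching lower bound for every deterministic algorithm that holds $O(D)$ items, and a nearly matching one for $\mathrm{poly}(D)$ items.

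**Randomization:** We show that randomized algorithms with a polynomial stash lose a factor $2^{\Omega(k\log^2D)}$, and that this is tight on streams of length up to $2^D$. Thus the $k^{O(k)}$ ratio known for symmetric DPPs cannot be achieved by holding $\mathrm{poly}(k,d,\log n)$ items of a stream of $n$ vectors in $\mathbb R^d$. A dependence on a parameter such as $\Delta$ is unavoidable.

**Table 1:** Approximation ratio with a stash of size $s$. Asymptotic lower bounds are for large $D$.

| Algorithms | Stash size | Upper bound | Lower bound |
|---|---|---|---|
| Deterministic | $s<r$ | none | unbounded (Thm. 6) |
| Deterministic | $s=r$ | $2^{O(kD^2)}$ (Thm. 5) | $2^{\Omega(kD)}$ (Thm. 7) |
| Deterministic | $s=r+\Theta(D)$ | $2^{O(kD)}$ | $2^{\Omega(kD)}$ |
| Deterministic | $r+D\le s\le\mathrm{poly}(D)$ | $2^{O(kD)}$ | $2^{\Omega(kD/\log D)}$ |
| Randomized, $n\le2^D$, free side memory | $51D^3\le s\le\mathrm{poly}(D)$ | $2^{O(k\log^2D)}$ (Thm. 10) | $2^{\Omega(k\log^2D)}$ (Thm. 10) |

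## 2 Related Work

The closest work is that of Bhaskara et al. (2020), who obtained ratio $k^{O(k)}$ for symmetric DPPs by local search with a stash. Their memory depends on the numerical range. Reddy et al. (2021) bounded the time and space of such algorithms for NDPPs, but gave no approximation guarantee for arbitrary streams; see also Reddy et al. (2022). Offline, Anari & Vuong (2022) achieve ratio $k^{O(k)}$ for NDPPs.

Other streaming algorithms treat the symmetric case. Merging composable core-sets (Indyk et al., 2020) gives ratio $\tilde O(k)^{k/\epsilon}$ with $\tilde O(kn^\epsilon/\epsilon)$ items (Mahabadi et al., 2020, Corollary 5.3). The polynomial-size core-sets of Woodruff & Yasuda (2022) assume bounded integer entries or depend on a condition number. Chan (2006) maintains core-sets for directional width whose size is independent of both the length and the range of the stream, but exponential in the dimension. To our knowledge, no bounded ratio was known with $\mathrm{poly}(k,d)$ items, even for $C=0$, and no lower bound excluded $k^{O(k)}$ in that case.

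We use several known ideas. Lemma 3 extends to NDPPs the local-optimum arguments for barycentric spanners (Awerbuch & Kleinberg, 2008) and directional heights (Mahabadi et al., 2019). Lemma 12 is the replacement argument of the latter paper. Our cut point is chosen as in the cycle lemma (Dvoretzky & Motzkin, 1947). Nearly orthogonal vectors are a standard source of streaming lower bounds (Agarwal & Sharathkumar, 2015; Woodruff & Yasuda, 2022). The sampling estimate in Lemma 13 follows Clarkson (1995). The new ingredients are the discounting rule of Algorithm 1, the streams of Lemma 9 on which losses multiply, and the reuse of old covers in Lemma 13.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm. Fix integers $2\le k\le d$ and a skew-symmetric matrix $C\in\mathbb R^{d\times d}$ of rank $r$, and put $D=k+r$. All implied constants are absolute.

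An *item* is a vector $x=(v,b)\in\mathbb R^d\times\mathbb R^d$. The kernel is
$$L(x,x')=v^\top v'+b^\top Cb'.$$
Projecting $b$ orthogonally onto the range of $C$ does not change $L$. When designing algorithms we therefore assume that all $b$-parts lie in this $r$-dimensional space.

For a tuple $S$ of items, $L_S$ is its kernel matrix and $f(S)=\det L_S$. The symmetric part of $L_S$ is positive semidefinite, so $f(S)\ge0$. If $S$ repeats an item, then $f(S)=0$. We identify stream items with their arrival times, and set $\mathrm{OPT}_t=\max\{f(S):S\subseteq[t],\ |S|=k\}$.

We use two published results, both only to obtain polynomial running time.

* Choosing $\ell$ vectors greedily, each maximizing the Gram determinant so far, gives a Gram determinant within a factor $(\ell!)^2$ of the maximum (Çivril & Magdon-Ismail, 2009).
* Given a matrix $L$ with $L+L^\top\succeq0$, a $k\times k$ principal minor within a factor $k^{O(k)}$ of the largest can be found with polynomially many arithmetic operations (Anari & Vuong, 2022).

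## 4 Online MAP Inference with a Bounded Stash

In this section, we state the problem and give our deterministic algorithm.

### 4.1 The Bounded-Stash Problem

**Definition 1.** A *schedule* is a sequence of sets with $H_0=\emptyset$ and $H_t\subseteq H_{t-1}\cup\{t\}$. An algorithm with *stash size* $s$, or *capacity* $m=k+s$, chooses a schedule online with $|H_t|\le m$. At each time $t\ge k$ it names a solution $S_t\subseteq H_t$ of size $k$. It has *ratio* $\rho$ if $\mathrm{OPT}_t\le\rho f(S_t)$ for all streams and all $t\ge k$.

We call the items of $H_t$ *held*. An item that is not held can never appear in a later solution. For $s=0$ this is online selection with preemption (Buchbinder et al., 2015). Counting stored input points is also common in geometric streaming (Halldórsson et al., 2025).

Our lower bounds allow unlimited computation and unlimited side memory, including the coordinates of discarded items. They judge only the final solution, so they cover the streaming setting as well as the online one. Our deterministic algorithm keeps no side information.

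### 4.2 The Discounted Stash

We measure an item by its value when combined with $k-1$ others, which may not have arrived yet.

**Definition 2.** A *test* is any tuple $Q$ of $k-1$ items. Put $\|x\|_Q=\sqrt{f(Q,x)}$. A set $Y$ *$K$-covers* $x$ if $\|x\|_Q\le K\max_{y\in Y}\|y\|_Q$ for every test $Q$, where an empty maximum is zero.

Each $\|\cdot\|_Q$ is a seminorm (Lemma 11). Offline, $D$ items control all of these seminorms at once.

**Lemma 3.** Given items $y_1,\dots,y_N$, one can find with $\mathrm{poly}(N,d)$ arithmetic operations a set $J\subseteq[N]$ of size $\min(N,D)$ such that
$$\|y_i\|_Q\le2\sum_{j\in J}\|y_j\|_Q\qquad\text{for all }i\in[N]\text{ and all tests }Q.$$

We call $J$ a *spanner*. Replacing the held items by a spanner at each overflow could lose a factor every time, and there is no bound on the number of overflows. Algorithm 1 prevents these losses from accumulating.

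---

**Algorithm 1** Discounted-Stash

**Input:** a stream of items and a capacity $m\ge D$.
**Output:** a solution $S_t$ at every time $t\ge k$.

1. Set $\kappa=\left\lceil\frac{m+1}{m+1-D}\right\rceil$ and $\lambda=16^\kappa$. Let $H$ be an empty list.
2. When an item arrives, append it to $H$.
3. If $H=(x_1,\dots,x_{m+1})$ has $m+1$ entries, prune it:
   * (a) Compute a spanner $J$ of the rescaled items $y_j=(4/\lambda)^jx_j$.
   * (b) Let $a$ be the smallest minimizer of $\psi(j)=|[j]\setminus J|-j/\kappa$ over $0\le j\le m+1$.
   * (c) Delete every $x_j$ with $j>a$ and $j\notin J$. Keep the other items in order.
4. If $t\ge k$, obtain $S_t$ by running the algorithm of Anari & Vuong on $H$. Return to step 2.

---

**Outline of Algorithm 1:** The item in position $j$ of the list is discounted by $\lambda^{-j}$. Deleting an item moves all later items forward, and so raises their discounted values. The cut point $a$ is chosen so that deletions have density at least $1/\kappa$ in every interval that starts at $a+1$. The survivors after the cut then gain enough to make up for every deleted item. Formally, let
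$$\Phi_Q(H)=\max_j\lambda^{-j}\|x_j\|_Q .$$

**Lemma 4.** Step 3 deletes at least one item and decreases $\Phi_Q(H)$ for no test $Q$.

The total loss is therefore at most the range $\lambda^m$ of the discounts, however long the stream is.

**Theorem 5.** Let $r\le s\le r+D$. With $m=k+s$, Algorithm 1 has stash size $s$, uses $\mathrm{poly}(d)$ arithmetic operations per arrival, and has ratio
$$2^{O\left(kD^2/(s-r+1)\right)}.$$
In particular, the ratio is $2^{O(kD^2)}$ for $s=r$ and $2^{O(kD)}$ for $s=r+\Omega(D)$.

The proofs of Lemmas 3 and 4 and Theorem 5 are in Appendix A.

## 5 Lower Bounds

We now show that both the threshold $s=r$ and the exponent $kD$ are optimal. The bounds hold for every fixed $C$ of rank $r$. Proofs are in Appendix B.

### 5.1 The Smallest Stash

**Theorem 6.** No deterministic algorithm with stash size $s<r$ has a finite ratio.

The reason is that $k$ items can be needed for the current optimum, while each of $r$ others is the only partner of some possible future item.

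### 5.2 Larger Stashes

**Theorem 7.** There is a constant $c>0$ with the following property. If $D\le m\le2^{cD}$, then for every deterministic algorithm of capacity $m$ there is a stream of length $n\le2^D$ with $\mathrm{OPT}_n>0$ and
$$\mathrm{OPT}_n\ge2^{\Omega\left(kD/\log(2m/D)\right)}f(S_n).$$

The proof reduces the problem to a game on trees.

**Definition 8** (Heir game). Fix $G\ge1$ and $N_1,\dots,N_G\ge2$, and put $h=\lfloor k/2\rfloor$. There are $h$ trees of height $G$, in which each node of height $g\ge1$ has $N_g$ children. The leaves arrive from left to right, one tree after another. Once the last leaf below an internal node has been processed, the adversary names one child of that node as its *heir*. Nodes that finish together are treated from the bottom up.

The *defect* of a leaf is the number of edges on its path from the root that lead to a non-heir. For a set $S$, let $\delta(S)$ be the sum over the trees of the least defect of a leaf of that tree in $S$. A tree with no leaf in $S$ contributes $G$.

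**Lemma 9.** Let $0<\theta<1$, and suppose that $\sum_{g=1}^G\lceil4\theta^{-2}\ln N_g\rceil\le D/6$. One can assign to each leaf an item that depends only on the heirs named before it arrives, and append $k-h$ closing items, so that the following holds. For every choice of heirs, $\mathrm{OPT}_n>0$ and every $k$-set $S$ satisfies
$$f(S)\le2\,\theta^{2\delta(S)}\,\mathrm{OPT}_n .$$

An algorithm can protect one level of a tree by holding a leaf below every child of the current node. With capacity $O(D)$, it cannot protect most of $\Theta(D)$ levels at once when the branching is a large constant. This gives Theorem 7 for linear capacity.

**A geometric consequence.** When $r=0$ and $k=d$, the seminorms $\|\cdot\|_Q$ are the absolute values of all linear functionals on $\mathbb R^d$. By inequality (4) in Appendix A, Algorithm 1 maintains $2d$ input points whose symmetric convex hull, dilated by $2^{16d}$, contains the whole stream. By Theorem 7 and Lemma 12, every deterministic algorithm that holds $O(d)$ points needs dilation $2^{\Omega(d)}$.

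## 6 Randomized Algorithms

The adversary of Theorem 7 watches which items are held. If the stream is fixed in advance, randomization changes the answer.

**Theorem 10.**

(a) Let $D$ be sufficiently large and $D\le m\le\exp(D^{1/4})$. For every randomized algorithm of capacity $m$, there is a fixed stream of length $n\le2^D$, with $\mathrm{OPT}_n>0$, on which
$$\mathrm{OPT}_n\ge2^{\Omega(k\log^2D)}f(S_n)$$
with probability at least $1-1/D$.

(b) For every $n\ge4$ there is a randomized algorithm with stash size at most $72D^2\ln n$ that has the following guarantee. On every fixed stream of length at most $n$, with probability at least $1-1/n$,
$$\mathrm{OPT}_t\le(2D)^{2k\lceil\log_2\log_2n\rceil}f(S_t)\qquad\text{for all }t\ge k.$$

For $n=2^D$ the two exponents agree up to a constant factor. The algorithm in (b) remembers the coordinates of discarded items, so it is not a small-space algorithm. It shows that, in the model of Definition 1, part (a) is tight at this stream length and Theorem 7 needs its assumption of determinism. The proof is in Appendix C.

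## 7 Conclusion

We have shown that the stash in online MAP inference for NDPPs can be bounded independently of the length and numerical range of the stream. Deterministically, the least possible stash size is exactly $\operatorname{rank}C$, and with $\Theta(k+r)$ further items the optimal ratio is $2^{\Theta(k(k+r))}$.

Three questions remain. At $s=r$, our upper and lower exponents differ by a factor of $D$. For superlinear polynomial stashes, they differ by at most a factor $O(\log D)$. Finally, we do not know whether randomization helps when side memory is also restricted.

## A Discounted Stash Details

**Lemma 11.** For every test $Q$, the function $\|\cdot\|_Q$ is a seminorm. Moreover:

(i) $\|(w,0)\|_Q\le\sqrt{f(Q)}\,|w|$ for all $w\in\mathbb R^d$.

(ii) If $u$ is a unit vector orthogonal to the $v$-parts of $Q$, then $\|(v,b)\|_Q\ge\sqrt{f(Q)}\,|u^\top v|$ for every item $(v,b)$.

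*Proof.* Expanding along the last row and column gives
$$f(Q,x)=f(Q)L(x,x)-L(x,Q)\operatorname{adj}(L_Q)L(Q,x).\tag{1}$$
This is a nonnegative quadratic form in $x$, so its square root is a seminorm.

For $x=(w,0)$, the right side of (1) is $f(Q)|w|^2-z^\top\operatorname{adj}(L_Q)z$, where $z=L(Q,x)$. If $L_Q$ is invertible, put $y=L_Q^{-1}z$. Then $z^\top\operatorname{adj}(L_Q)z=f(Q)\,y^\top L_Qy\ge0$. The singular case follows by applying the same argument to $L_Q+\epsilon I$ and letting $\epsilon\to0$. This proves (i).

For (ii), let $x=(v,b)$ and $x'=(v-(u^\top v)u,\,b)$. The matrices $L_{(Q,x)}$ and $L_{(Q,x')}$ differ only in the last diagonal entry, by $(u^\top v)^2$. Hence $f(Q,x)=f(Q,x')+f(Q)(u^\top v)^2\ge f(Q)(u^\top v)^2$. ∎

**Proof of Lemma 3.** Write $y_j=(v_j,b_j)$. Let $r'\le r$ be the dimension of the span of the $b_j$, and let
$$\ell=\min\{k+r',\ \dim\operatorname{span}(y_1,\dots,y_N)\}.$$
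It suffices to find a suitable $J$ of size $\ell$, since enlarging $J$ preserves the inequality. The case $\ell=0$ is trivial.

*Choosing $J$.* For $\tau>0$, consider the inner product
$$\langle(v,b),(v',b')\rangle_\tau=v^\top v'+\tau\,b^\top b',$$
with norm $|\cdot|_\tau$. Let $\Gamma_\tau(J)$ be the Gram determinant of $(y_j)_{j\in J}$. By Cauchy–Binet, this is a polynomial in $\tau$ of degree at most $r'$ with nonnegative coefficients. Let $\gamma(J)$ be the coefficient of $\tau^{r'}$. It is positive exactly when the items of $J$ are linearly independent and their $b$-parts have rank $r'$. Some $\ell$-set has this property.

Choose an $\ell$-set $J$ with $\gamma(J)>0$ and
$$\gamma(J-j+i)\le2\gamma(J)\qquad\text{for all }j\in J,\ i\notin J.$$
To find one, run the greedy algorithm for all sufficiently large $\tau$ at once. That is, compute the Gram polynomials by interpolation and compare them from the top coefficient down. Letting $\tau\to\infty$ in the greedy guarantee shows that the result maximizes $\gamma$ to within a factor $(\ell!)^2$. Then make swaps that more than double $\gamma$, as long as one exists. There are $O(\ell\log\ell)$ such swaps.

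*The inequality.* Fix a test $Q$ and an index $i\notin J$; the claim is trivial for $i\in J$. Write
$$y_i=\sum_{j\in J}c_jy_j+z,$$
where $z$ is $\tau$-orthogonal to the items of $J$. Let $h_j>0$ be the $\tau$-distance from $y_j$ to the span of the other items of $J$, and put $\eta_j=|z|_\tau/h_j$. These quantities depend on $\tau$. The base-times-height formula gives, as $\tau\to\infty$,
$$c_j^2+\eta_j^2=\frac{\Gamma_\tau(J-j+i)}{\Gamma_\tau(J)}\le2+o(1),\qquad\text{so}\qquad|c_j|+\eta_j\le2+o(1).\tag{2}$$
We claim that
$$\|z\|_Q\le\sum_{j\in J}\eta_j\|y_j\|_Q+o(1).\tag{3}$$

If the items of $J$ span all the $y$'s, then $z=0$ and (3) holds. Otherwise $\ell=k+r'$, so their span contains a $k$-dimensional space of vectors of the form $(u,0)$. Since $Q$ has only $k-1$ items, we can choose such a $u$ of unit length and orthogonal to the $v$-parts of $Q$. This choice does not depend on $\tau$.

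Write $(u,0)=\sum_{j\in J}\beta_jy_j$. Then $|\beta_j|h_j\le|(u,0)|_\tau=1$, and so
$$1=\sum_{j\in J}\beta_j\,u^\top v_j\le\sum_{j\in J}\frac{|u^\top v_j|}{h_j}.$$
Multiplying by $|z|_\tau$ gives $|z|_\tau\le\sum_j\eta_j|u^\top v_j|$. By (2) this stays bounded as $\tau\to\infty$, so the $b$-part of $z$ tends to zero. Parts (i) and (ii) of Lemma 11 now give
$$\|z\|_Q\le\sqrt{f(Q)}\,|z|_\tau+o(1)\le\sum_{j\in J}\eta_j\sqrt{f(Q)}\,|u^\top v_j|+o(1)\le\sum_{j\in J}\eta_j\|y_j\|_Q+o(1).$$
This proves (3).

By the triangle inequality, $\|y_i\|_Q\le\sum_{j\in J}(|c_j|+\eta_j)\|y_j\|_Q+o(1)$. Apply (2) and let $\tau\to\infty$. ∎

**Proof of Lemma 4.** We have $\psi(0)=0$ and $\psi(m+1)=m+1-D-(m+1)/\kappa\ge0$. The smallest minimizer $a$ is therefore at most $m$. For $j>a$, the inequality $\psi(j)\ge\psi(a)$ says that at least $(j-a)/\kappa$ of the positions $a+1,\dots,j$ are deleted. Taking $j=a+1$ shows that some item is deleted.

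Fix $Q$ and put $w_j=\lambda^{-j}\|x_j\|_Q$. Let $\Phi'$ be the value of $\Phi_Q$ after pruning. An item in position $j\le a$ stays in place, so $w_j\le\Phi'$. A surviving item in position $j>a$ advances by at least $(j-a)/\kappa$ places, so
$$w_j\le\lambda^{-(j-a)/\kappa}\Phi'=16^{-(j-a)}\Phi'.$$

It remains to bound $w_i$ for a deleted position $i\ge a+1$. Since $\|y_j\|_Q=4^jw_j$, the spanner inequality reads $4^iw_i\le2\sum_{j\in J}4^jw_j$. All items of $J$ survive, so
$$w_i\le\frac12\sum_{j\in J}4^{j-a}w_j\le\frac{\Phi'}2\sum_{j\in\mathbb Z}4^{-|j-a|}=\frac56\,\Phi'.$$
Thus $\max_jw_j\le\Phi'$. ∎

**Lemma 12.** Suppose that $H\subseteq[t]$ has at least $k$ items and $K$-covers every item of $[t]$. Then some $k$-set $S\subseteq H$ satisfies $\mathrm{OPT}_t\le K^{2k}f(S)$.

*Proof.* We may assume $\mathrm{OPT}_t>0$. Start with an optimal tuple and replace its entries one at a time by items of $H$, using the other $k-1$ current entries as the test. Each replacement can be made at the cost of a factor at most $K^2$ in $f$. The final tuple has positive value, so its entries are distinct. ∎

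**Proof of Theorem 5.** By Lemma 4, the list has at most $m$ items after each arrival is processed. Pruning leaves at least $D\ge k$ items. Neither appending nor pruning decreases $\Phi_Q$.

Every item $x$ enters the list in a position at most $m+1$. From then on,
$$\lambda^{-(m+1)}\|x\|_Q\le\Phi_Q(H)\le\lambda^{-1}\max_{y\in H}\|y\|_Q\qquad\text{for every test }Q.\tag{4}$$
So $H$ $\lambda^m$-covers every item seen so far. By Lemma 12 and the guarantee of step 4, the ratio is at most
$$k^{O(k)}\lambda^{2km}=k^{O(k)}\,2^{8\kappa km}.$$
Here $m\le2D$ and $\kappa=O(D/(s-r+1))$. The factor $k^{O(k)}$ is absorbed because $D^2/(s-r+1)\ge D/2$. Every step works on at most $2D+1=O(d)$ items, which gives the running time. ∎

## B Lower Bound Details

**Proof of Theorem 6.** Let $p_1,\dots,p_r$ be a basis of the range of $C$, and let $R\ge1$. Present the $k$ items $(Re_i,0)$ and the $r$ items $(0,p_j)$. The kernel is block diagonal with respect to these two groups. The capacity is less than $k+r$, so afterwards some item is not held.

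Suppose that some $(Re_i,0)$ is not held. End the stream. Every held $k$-set has value at most $c_1R^{2k-2}$, where $c_1$ does not depend on $R$. The optimum is at least $R^{2k}$.

Otherwise some $(0,p_j)$ is not held. Choose $p$ with $p_j^\top Cp=1$ and $p_i^\top Cp=0$ for all $i\ne j$, and present $(0,R'p)$. The kernel vanishes between this item and every held item, and on its own diagonal entry. So the algorithm's value is bounded independently of $R'$. The new item, together with $(0,p_j)$ and $k-2$ items of the first group, has value $R'^2R^{2k-4}$.

Taking $R$ and then $R'$ large defeats any proposed ratio. ∎

**Proof of Lemma 9.** We first sketch the idea. The children of a node receive nearly orthogonal directions. When the heir is named, a change of coordinates collapses these directions onto one line. It keeps the length of the heir's direction and multiplies the lengths of the others by at most $\theta$. The vacated dimensions are then reused. We cannot alter items already presented, so we apply the inverse change to all future items.

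*Directions.* Let $E$ be a Euclidean space of dimension $k$ if $r\le2k$, and of dimension $r/2$ otherwise. In both cases $\dim E-h\ge D/6$. So $E$ contains orthonormal vectors $e_1,\dots,e_h$ and subspaces $E_1,\dots,E_G$, orthogonal to these vectors and to each other, with
$$\dim E_g=\lceil4\theta^{-2}\ln N_g\rceil.$$

Each $E_g$ contains $N_g$ unit vectors whose pairwise inner products are at most $\theta$ in absolute value. Indeed, by Hoeffding's inequality, two independent normalized sign vectors violate this bound with probability at most $2\exp(-\theta^2\dim E_g/2)\le2/N_g^2$, and there are fewer than $N_g^2/2$ pairs.

Give each node $\nu$ a direction $\sigma(\nu)$. The children of a node of height $g$ receive these $N_g$ vectors of $E_g$. The root of tree $i$ receives $e_i$.

*Changes of coordinates.* Let $\epsilon>0$, and let $\Pi_g$ be the orthogonal projection onto $E_g$. When a node $\nu$ of height $g$ is given the heir $\nu^*$, define
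$$F_\nu=I-(1-\epsilon)\Pi_g+\sigma(\nu)\sigma(\nu^*)^\top .$$
Since $\sigma(\nu^*)\in E_g$ and $\sigma(\nu)\perp E_g$, this map is block triangular with diagonal blocks $\epsilon I$ and $I$. It is therefore invertible.

Start with $A=I$, and replace $A$ by $F_\nu A$ whenever an heir is named. When a leaf $\xi$ arrives, give it the vector $z_\xi=A^{-1}\sigma(\xi)$. This depends only on earlier heirs.

Let $\bar A$ be the final value of $A$. Then $\bar Az_\xi$ is obtained from $\sigma(\xi)$ by applying, in order, the maps defined after the arrival of $\xi$. For a fixed choice of heirs it is a polynomial in $\epsilon$, and we compute its value at $\epsilon=0$.

Suppose that the current vector is a multiple of $\sigma(\mu)$, where $\mu$ has just finished and has parent $\nu$ of height $g$. This holds initially with $\mu=\xi$. The nodes that finish between $\mu$ and $\nu$ have height less than $g$, so their maps fix $E_g$ pointwise. Then, at $\epsilon=0$,
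$$F_\nu\sigma(\mu)=\langle\sigma(\nu^*),\sigma(\mu)\rangle\,\sigma(\nu).$$
The coefficient is $1$ if $\mu$ is the heir, and at most $\theta$ in absolute value otherwise. All maps fix $e_1,\dots,e_h$. Hence, for a leaf $\xi$ of tree $i$,
$$\lim_{\epsilon\to0}\bar Az_\xi=\alpha_\xi e_i,\qquad|\alpha_\xi|\le\theta^{\operatorname{defect}(\xi)},\tag{5}$$
and $\alpha_\xi=1$ for the leaf of defect zero.

*Items.* Call a $k$-set *complete* if it consists of all $k-h$ closing items and one leaf from each tree. We define items and a scale $Z>0$, independent of $S$, such that
$$\lim_{\epsilon\to0}Zf(S)=\begin{cases}\prod_{\text{leaves }\xi\in S}\alpha_\xi^2&\text{if }S\text{ is complete},\\0&\text{otherwise}.\end{cases}\tag{6}$$

If $r\le2k$, identify $E$ with $\mathbb R^k\subseteq\mathbb R^d$ and give leaf $\xi$ the item $(z_\xi,0)$. The closing items are $(\bar A^{-1}e,0)$, where $e$ ranges over an orthonormal basis of the orthogonal complement of $e_1,\dots,e_h$ in $E$. Take $Z=(\det\bar A)^2$. Then $Zf(S)$ is the squared determinant of the images under $\bar A$ of the $v$-parts of $S$. So (5) gives (6).

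If $r>2k$, a symplectic basis for $C$ gives linear maps $P,P':E\to\mathbb R^d$ with
$$P^\top CP=P'^\top CP'=0,\qquad P^\top CP'=I.$$
Give leaf $\xi$ the item $(0,Pz_\xi)$. The closing items are the *partners* $(0,P'\bar A^\top e_i)$ for $i\in[h]$ and, if $k$ is odd, one item $(v,0)$ with $|v|=1$. Take $Z=1$.

The kernel entries between leaf $\xi$ and partner $i$ are $\pm\langle\bar Az_\xi,e_i\rangle$. All other entries vanish, except for the diagonal entry $1$ of the extra item. By (5), the limiting kernel has one skew-symmetric block for each tree, supported on a star centered at its partner. A nonempty principal minor of this block vanishes unless it uses the partner and exactly one leaf $\xi$, in which case it equals $\alpha_\xi^2$. Since $|S|=k$, this gives (6).

*Fixing $\epsilon$.* The right side of (6) is at most $\theta^{2\delta(S)}$. It equals $1$ for the complete set whose leaves have defect zero. There are finitely many choices of heirs and of $S$. We can therefore fix $\epsilon>0$ in advance so that every $Zf(S)$ is within $\theta^{2hG}/3$ of its limit. As $\delta(S)\le hG$, we obtain
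$$Zf(S)\le\tfrac43\theta^{2\delta(S)}\qquad\text{and}\qquad Z\cdot\mathrm{OPT}_n\ge\tfrac23.$$
The lemma follows. ∎

**Proof of Theorem 7.** Play the heir game with all $N_g$ equal to a number $N$, using the following strategy. When a node finishes, name a child with no held leaf below it, if there is one. Otherwise name the last child.

Let $\xi$ be a leaf held at the end of the stream. Suppose that its path from the root passes from a node $\nu$ to the heir of $\nu$. When that heir was named, it had the held leaf $\xi$ below it. So it is the last child of $\nu$, and each of the other $N-1$ children also had a held leaf below it at that time. These $N-1$ leaves arrived before $\xi$. Discarded items never return, so all of them were held when $\xi$ arrived.

Different nodes $\nu$ on the path give disjoint sets of such leaves. The path therefore has at most $m/(N-1)$ heir edges, and
$$\operatorname{defect}(\xi)\ge G-\frac m{N-1}.\tag{7}$$

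Now take
$$\theta=\tfrac12,\qquad q=\lceil c_0\ln(2m/D)\rceil,\qquad N=\lfloor e^{q/16}\rfloor,\qquad G=\left\lfloor\frac D{6q}\right\rfloor .$$
For a large enough absolute constant $c_0$, we have $N-1\ge24qm/D$. For a small enough $c$, the hypothesis $D\le m\le2^{cD}$ forces $D$ to be large and $G\ge2$. Then $G\ge D/(12q)$, and so $m/(N-1)\le G/2$.

Since $G\lceil16\ln N\rceil\le Gq\le D/6$, Lemma 9 applies. By (7), $\delta(S_n)\ge hG/2$. Hence
$$\mathrm{OPT}_n\ge2^{hG-1}f(S_n),\qquad hG-1=\Omega\!\left(\frac{kD}{\log(2m/D)}\right).$$
The stream has length $hN^G+k-h\le ke^{D/96}\le2^D$. The algorithm is deterministic, so the stream produced by this play is a fixed input on which the bound holds. ∎

## C Randomized Algorithm Details

**Proof of Theorem 10(a).** Put
$$K=m^4,\qquad G=\lfloor\tfrac15\log_2D\rfloor,\qquad N_g=K^{2^{G-g}},\qquad\theta=D^{-1/4}.$$
Then $\sum_g\ln N_g\le2^G\ln K\le4D^{9/20}$. For large $D$,
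$$\sum_g\lceil4\theta^{-2}\ln N_g\rceil\le20D^{19/20}\le D/6,$$
so Lemma 9 applies. The stream has length at most $k\exp(4D^{9/20})\le2^D$.

Choose all heirs independently and uniformly at random. When a node of height $g$ finishes, at most $m$ of its children have a held leaf below them. Its heir is independent of the items presented so far and of the algorithm's random choices. So the heir is one of those children with probability at most $m/N_g$.

The number of nodes of height $g$ is $h\prod_{g'>g}N_{g'}=hN_g/K$. By a union bound, with probability at least $1-Ghm/K\ge1-1/D$, no heir has a held leaf below it when it is named. In that event, every leaf held at the end has defect $G$. Lemma 9 then gives
$$\mathrm{OPT}_n\ge\tfrac12D^{hG/2}f(S_n)=2^{\Omega(k\log^2D)}f(S_n).$$
Averaging over the heirs gives a fixed stream on which this holds with probability at least $1-1/D$. ∎

For part (b), we start from the schedule that holds everything and thin it repeatedly. Put $\Lambda=36D^2\ln n$.

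**Lemma 13.** Fix a stream of length at most $n$ and a schedule $(H_t)$ with $|H_t|\le M$, where $M\ge\Lambda$. From these one can generate online a random schedule $(H'_t)$ such that:

* for every $t$, the set $H'_t$ $2D$-covers every item of $H_t$;
* with probability at least $1-n^{-2}$, we have $|H'_t|\le\sqrt{\Lambda M}$ for all $t$.

*Proof.* Mark each item on arrival, independently, with probability $p=\frac13\sqrt{\Lambda/M}$. Let $X_t$ be the set of marked items of $H_t$, and let $J_t\subseteq X_t$ be a spanner of $X_t$. Let $U_t$ be the set of items of $H_t$ that $J_t$ does not $2D$-cover. By Lemma 3, $U_t$ contains no marked item.

For $x\in H_t$, define
$$Y_t(x)=\begin{cases}J_t&\text{if }x\notin U_t,\\\{t\}&\text{if }x\in U_t\text{ and }x=t,\\Y_{t-1}(x)&\text{if }x\in U_t\text{ and }x<t.\end{cases}$$
In the last case $x\in H_{t-1}$, so $Y_{t-1}(x)$ is defined. Thus an item that the current spanner fails to cover keeps its previous cover. By induction, $Y_t(x)$ has at most $D$ items and $2D$-covers $x$.

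Set
$$H'_t=X_t\cup\bigcup_{x\in U_t}Y_t(x).$$
Then $Y_t(x)\subseteq H'_t$ for every $x\in H_t$, which proves the covering property. Moreover, $X_t\subseteq X_{t-1}\cup\{t\}$ and $Y_{t-1}(x)\subseteq H'_{t-1}$. So $(H'_t)$ is a schedule.

To bound its size, fix $t$. By a Chernoff bound, $|X_t|>2pM$ has probability at most $e^{-pM/3}\le e^{-\Lambda/9}\le n^{-4}$.

Put $u=4D\ln n/p$. There are at most $(n+1)^D\le n^{2D}$ sets $J\subseteq H_t$ of size at most $D$. If a fixed $J$ fails to $2D$-cover more than $u$ items of $H_t$, then the probability that none of these items is marked is at most $e^{-pu}=n^{-4D}$. So $|U_t|>u$ has probability at most $n^{-2D}\le n^{-4}$.

A union bound over $t$ shows that, with probability at least $1-2n^{-3}\ge1-n^{-2}$, every $t$ satisfies
$$|H'_t|\le2pM+Du=\tfrac23\sqrt{\Lambda M}+\tfrac13\sqrt{\Lambda M}=\sqrt{\Lambda M}.$$
∎

**Proof of Theorem 10(b).** If $n\le\Lambda$, hold every item. Otherwise start from $H_t=[t]$ and apply Lemma 13 a total of $R=\lceil\log_2\log_2n\rceil$ times, with fresh marks each time. All rounds are simulated together online, in side memory. Conditioned on the marks of the earlier rounds, each round receives a fixed schedule.

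With probability at least $1-Rn^{-2}\ge1-1/n$, for every $i\le R$ the $i$-th schedule has size at most $\Lambda(n/\Lambda)^{2^{-i}}$ at all times. For $i=R$ this bound is at most $2\Lambda$.

The algorithm holds the items of the last schedule together with the first $k$ items of the stream. It outputs the best held $k$-set. If the size bound ever fails, it holds only the first $k$ items from then on. Its stash size is therefore at most $2\Lambda=72D^2\ln n$.

Covering factors multiply, so at each time $t$ the last schedule $(2D)^R$-covers all of $[t]$. When the size bound holds, Lemma 12 gives $\mathrm{OPT}_t\le(2D)^{2kR}f(S_t)$ for every $t\ge k$. ∎
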